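# On Consensus and Deadlock in Random Intersection Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniform random intersection graph, each of $n$ nodes holds $K$ objects from a pool of size $P_n$, and nodes with a common object are adjacent. Connectivity and robustness of these graphs have been studied as guarantees for local consensus algorithms. We ask whether the simplest such algorithm, synchronous majority dynamics, reaches consensus from nearly fair random opinions. The answer depends on the parity of $K$. Let $K$ be fixed, let $P_n\to\infty$, and let the mean degree $d_n$ be $\omega(\ln n)$. For every even $K\ge4$, an initial bias $\varepsilon/\sqrt{d_n}$ leads to unanimity with high probability, however small the constant $\varepsilon>0$ is. For $K=2$ it leads to near-unanimity. For every odd $K$ above an absolute constant and all sufficiently small $\varepsilon\ge0$, the network instead stays almost evenly split forever, although it is an expander with robustness of order $d_n$. We also identify the pattern in which the opinions freeze.

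## I. Introduction

### A. Background

The uniform random intersection graph $G_u(n,P_n,K)$ has $n$ nodes. Each node $v$ independently receives a uniformly random $K$-subset $S_v$ of a pool of $P_n$ objects, and $u\sim v$ when $u\neq v$ and $S_u\cap S_v\ne\emptyset$. We call $v$ a *holder* of the objects in $S_v$. If objects are cryptographic keys, this is the network of the Eschenauer–Gligor scheme [2]. If they are interests, it is a model of a social network.

Zhao, Yağan and Gligor [1] motivate their study of these graphs by consensus algorithms that use only local information. The relevant property is due to Zhang and Sundaram [3]: a graph is *$k$-robust* if, of any two disjoint nonempty node sets, one contains a node with at least $k$ neighbors outside that set. When $K$ grows fast enough, [1] shows that the thresholds for $k$-connectivity and $k$-robustness match those of Erdős–Rényi graphs.

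### B. Problem Formulation

We study the outcome of a local consensus rule, rather than a structural guarantee for one.

**Definition 1 (Majority dynamics).** Each node $v$ has an opinion $\sigma_t(v)\in\{-1,+1\}$ at time $t=0,1,\dots$. All nodes update at once by
$$\sigma_{t+1}(v)=\operatorname{sgn}\sum_{u\sim v}\sigma_t(u),$$
and a node keeps its opinion if the sum is zero. The mean opinion is $m_t=n^{-1}\sum_v\sigma_t(v)$.

The initial opinions are independent of each other and of the graph, with common mean $\beta_n$, the *bias*. Our question is: *on a highly robust random intersection graph, does majority dynamics turn a small bias into consensus?*

### C. Related Work

For connectivity of $G_u$, see Blackburn and Gerke [4] and the references in [1].

Benjamini, Chan, O'Donnell, Tamuz and Tan [5] conjectured that fair initial opinions lead to near-unanimity on Erdős–Rényi graphs whose mean degree tends to infinity. Fountoulakis, Kang and Makai [6] proved unanimity for mean degree $\omega(\sqrt n)$. Goel and Sah [7] recently proved it for all polynomial mean degrees. Unanimity can fail on random graphs of bounded degree, such as random 4-regular graphs [5].

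Mossel, Neeman and Tamuz [8] and Zehmakan [9] show that a sufficiently large lead becomes unanimous on an expander. Their spectral argument needs a lead of the order of the normalized second eigenvalue. For our graphs it applies to leads of order $1/K$, whereas our biases tend to zero. We know of no earlier analysis of majority dynamics on random intersection graphs.

### D. Contributions and Organization

For fixed $K$, a growing pool, and mean degree $d_n=\omega(\ln n)$, we prove the following.

1. For every even $K\ge4$, any positive bias of order $d_n^{-1/2}$ produces unanimity. For $K=2$ it produces near-unanimity.
2. For every sufficiently large odd $K$, fair or slightly biased opinions stay almost evenly split for all time, in an explicit pattern.
3. For those odd $K$, the bias needed for unanimity has order exactly $d_n^{-1/2}$.

Section II states the results, and Section III collects auxiliary lemmas. Section IV derives the theorems. Sections V and VI prove the two main lemmas, for even and odd $K$ respectively. Section VII proves the other lemmas, and Section VIII concludes.

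## II. The Results

Throughout, $K\ge2$ does not depend on $n$, and
$$P_n\to\infty,\qquad d_n:=\frac{nK^2}{P_n}=\omega(\ln n).\tag{1}$$
We usually omit the subscript $n$. We write "whp" for "with probability tending to one", and $\phi,\Phi$ for the standard normal density and distribution function.

### A. Consensus for Even $K$

**Theorem 1.** *Assume (1), let $K$ be even, and let $\liminf\beta_n\sqrt{d_n}>0$.*

*(a) If $K\ge4$, then whp all opinions equal $+1$ at all times $t\ge2\log_2n$.*

*(b) If $K=2$, then for every $\eta>0$ there is a constant $t_0$ such that whp $m_t\ge1-\eta$ for all $t\ge t_0$.*

### B. Deadlock for Odd $K$

For an object $w$, let $s_w\in\{-1,+1\}$ be the initial majority opinion among its holders, with ties broken arbitrarily. For odd $K$, put
$$\sigma^*(v)=\operatorname{sgn}\sum_{w\in S_v}s_w.\tag{2}$$

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. For every odd $K\ge K_0$ and every $\eta>0$ there are $\varepsilon_0>0$ and $t_0$ such that, under (1) and $\limsup|\beta_n|\sqrt{d_n}\le\varepsilon_0$, whp*

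*(a) $|m_t|\le\eta$ for all $t\ge0$;*

*(b) at every time $t\ge t_0$, the opinions agree with $\sigma^*$ at all but $\eta n$ nodes.*

In particular, Theorem 2 covers fair initial opinions. A large enough multiple of $d_n^{-1/2}$ does break the deadlock.

**Theorem 3.** *Assume (1) and $K\ge3$. If $\liminf\beta_n\sqrt{d_n}\ge\varepsilon$, where $2\Phi(\varepsilon)-1>1/(K-1)$, then the conclusion of Theorem 1(a) holds.*

**Remark 1.** The deadlock is not caused by a bottleneck. By Lemma 1(d) below, a set $U$ of at most $n/2$ nodes has average internal degree at most $(\frac12+\frac1K+o(1))d$. Hence for $K\ge3$ the graph is whp $(\frac12-\frac1K-o(1))d$-robust, whatever the parity of $K$.

### C. A Discussion of Parameter Conditions

Condition (1) covers all sparse densities well above the connectivity threshold. Two other restrictions should be noted. First, Theorem 1 needs a positive bias and does not treat exactly fair opinions. Second, the proof of Theorem 2 uses $1/K$ as a small parameter. We do not compute $K_0$, and we do not decide the small odd cases, including $K=3$.

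## III. Auxiliary Lemmas

### A. Properties of the Graph

Let $\lambda=nK/P=d/K$. Let $\mathcal A$ be the adjacency matrix, let $B$ be the node–object incidence matrix, and put $M=B^{\mathsf T}B$. List each $S_v$ in a uniformly random order as $w_1(v),\dots,w_K(v)$.

**Lemma 1.** *Under (1), the following hold whp, where matrix norms are operator norms.*

*(a) $\|M-\lambda I-(K-1)\lambda\mathbf 1\mathbf 1^{\mathsf T}/P\|=o(\lambda)$.*

*(b) Uniformly over sets of objects $U_1,\dots,U_K$, the fraction of nodes with $w_i(v)\in U_i$ for all $i$ is $\prod_i(|U_i|/P)+o(1)$.*

*(c) Every object has $(1+o(1))\lambda$ holders, and any two objects have $o(\lambda)$ common holders. The matrix $\mathcal E=BB^{\mathsf T}-\mathcal A$ has entries in $[0,K]$ and row sums $o(\lambda)$.*

*(d) All degrees are $(1+o(1))d$, and $\|\mathcal A-d\mathbf 1\mathbf 1^{\mathsf T}/n\|\le(1+o(1))d/K$.*

Define the *field* of an object by $H_t(w)=\lambda^{-1}\sum_{v:\,w\in S_v}\sigma_t(v)$. For a function $H$ on objects, write $\|H\|_1=P^{-1}\sum_w|H(w)|$. The average of $H_t$ is $m_t$. By (c), uniformly over nodes and opinion configurations,
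$$\sum_{u\sim v}\sigma_t(u)=\lambda\Big(\sum_{w\in S_v}H_t(w)+o(1)\Big).\tag{3}$$

### B. The Limiting Recursion

Let $Z,Z_1,Z_2,\dots$ be independent standard normal variables. For $\varepsilon\ge0$, define
$$h_0(z)=z+\frac{\varepsilon}{\sqrt K},\qquad h_{t+1}(z)=\mathbb E\operatorname{sgn}\Big(h_t(z)+\sum_{i=2}^Kh_t(Z_i)\Big),\tag{4}$$
and put $\mu_t=\mathbb Eh_t(Z)$. In particular,
$$h_1(z)=2\Phi\Big(\frac{z+\varepsilon\sqrt K}{\sqrt{K-1}}\Big)-1,\qquad \mu_1=2\Phi(\varepsilon)-1.\tag{5}$$

**Lemma 2.** *Each $h_t$ is continuous and nondecreasing, $h_t(z)+h_t(-z)\ge0$, and $\sum_{i\le K}h_t(Z_i)$ has no atom at zero. For $\varepsilon=0$, each $h_t$ is odd and strictly increasing. Each $h_t(z)$ is continuous in $\varepsilon$ at $\varepsilon=0$.*

**Lemma 3.** *Assume (1) and $\beta_n\sqrt{d_n}\to\varepsilon\geq0$. Put $z_w=\sqrt\lambda H_0(w)-\varepsilon/\sqrt K$. In probability, the empirical law of the $z_w$ tends to the standard normal law, and $P^{-1}\sum_w|H_t(w)-h_t(z_w)|\to0$ for each fixed $t\ge1$.*

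The next two lemmas contain the parity effect.

**Lemma 4.** *We have $\mu_t\to1$ in each of the following cases:*

*(a) $K\ge3$ and $\mu_t>1/(K-1)$ for some $t\ge1$;*

*(b) $K$ is even and $\varepsilon>0$.*

**Lemma 5.** *For all sufficiently large odd $K$ and $\varepsilon=0$, we have $h_t(Z)\to b_K\operatorname{sgn}Z$ in $L^2$, where $b_K=\binom{K-1}{(K-1)/2}2^{-(K-1)}$.*

### C. Lemmas for Unbounded Times

These two lemmas are deterministic. They hold for large $n$ on graphs satisfying Lemma 1.

**Lemma 6.** *For all $b,\eta>0$ there is $\zeta=\zeta(K,b,\eta)>0$ with the following property. Let $s\in\{-1,+1\}^P$ satisfy $\sum_{w\in S_v}s_w\ne0$ for all $v$, and define $\sigma^*$ by (2). If $\|H_t-bs\|_1\le\zeta$ for $t=T$ and $t=T+1$, then for every $t>T$ the opinions agree with $\sigma^*$ at all but $\eta n$ nodes.*

**Lemma 7.** *Let $K\ge3$. If at most $n/100$ nodes have opinion $-1$, then one round at least halves their number.*

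## IV. Establishing Theorems 1–3

### A. The Proofs of Theorems 1 and 3

The dynamics is monotone in the initial opinions. So we may assume $\beta_n=\varepsilon/\sqrt{d_n}$ for a fixed $\varepsilon>0$, which in Theorem 3 still satisfies the stated inequality. Lemma 4 and (5) give $\mu_t\to1$.

For $K\ge3$, Lemma 3 gives a constant time at which whp at most $n/100$ opinions are $-1$. Lemma 7 removes them in at most $\log_2n$ further rounds.

For $K=2$, Lemma 3 gives $\|H_t-1\|_1\to1-\mu_t$ in probability. Apply Lemma 6 with $s\equiv1$, $b=1$, tolerance $\eta/2$, and a large constant $T$. ∎

### B. The Proof of Theorem 2

Take $\zeta=\zeta(K,b_K,\eta/5)$ from Lemma 6. By Lemmas 5 and 2, we can choose first $T\ge1$ and then $\varepsilon_0>0$ so that, for all $\varepsilon\in[0,\varepsilon_0]$,
$$\mathbb E\big|h_t(Z)-b_K\operatorname{sgn}(Z+\varepsilon/\sqrt K)\big|<\zeta\quad(t=T,T+1),$$
and $|\mu_t|<\eta/5$ for $1\le t\le T+1$.

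Passing to subsequences and reversing all opinions if needed, assume $\beta_n\sqrt{d_n}\to\varepsilon\in[0,\varepsilon_0]$. Apart from $o(P)$ ties, $s_w=\operatorname{sgn}(z_w+\varepsilon/\sqrt K)$. By Lemma 3, whp the hypothesis of Lemma 6 holds and $|m_t|<\eta/5$ for $t\le T+1$.

Lemma 6 now gives (b) with $t_0=T+1$. It also gives $|m_t-m_{T+1}|\le4\eta/5$ for $t>T$, and (a) follows. ∎

## V. The Proof of Lemma 4

For $t\ge1$, the variables $h_t(Z_i)$ are the conditional expectations, given $Z_i$, of one $\pm1$-valued variable. Bessel's inequality gives
$$K\operatorname{Var}h_t(Z)\le1-\mu_t^2.\tag{6}$$

### A. The Proof of (a)

Apply Cantelli's inequality to $\sum_{i\le K}h_t(Z_i)$. For $\mu_t>0$, it gives
$$\frac{1-\mu_{t+1}}{1+\mu_{t+1}}\le\frac{1-\mu_t^2}{K^2\mu_t^2}=\frac{1-\mu_t}{1+\mu_t}\Big(\frac{1+\mu_t}{K\mu_t}\Big)^2.$$
The last factor decreases in $\mu_t$ and is less than one when $\mu_t>1/(K-1)$. Hence $\mu_t\to1$.

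### B. The Proof of (b)

For $K=2$, induction gives $h_t(z)=2\Phi(z+2^t\varepsilon/\sqrt2)-1$ for $t\ge1$, which suffices.

Let $K=2m\ge4$. By (a), we may suppose for contradiction that $0\le\mu_t\le1/(K-1)$ for all $t\ge1$. Let $\bar h_t\ge0$ and $\tilde h_t$ be the even and odd parts of $h_t$. By (5), $\mathbb E\ln\bar h_1(Z)>-\infty$. We show that this expectation increases by a fixed amount in each round. That is impossible, since $\bar h_t\le1$.

Suppose $\mathbb E\ln\bar h_t(Z)>-\infty$. Put
$$X=\sum_{i\le m}\tilde h_t(Z_i),\qquad R=\sum_{i\le m}\bar h_t(Z_i),\qquad I=(X-R,X+R).$$
Let $I'$ be an independent copy of $I$, and let $D(I)=\mathbb P[I\cap I'\ne\emptyset\mid I]$. Average (4) with its image under $Z_i\mapsto-Z_i$ to obtain
$$\bar h_{t+1}(Z_1)=\mathbb P\Big[\Big|\sum_{i\le K}\tilde h_t(Z_i)\Big|<\sum_{i\le K}\bar h_t(Z_i)\ \Big|\ Z_1\Big]=\mathbb E[D(I)\mid Z_1].$$
The second equality reverses the signs of $Z_{m+1},\dots,Z_K$. This is where we use that $K$ is even.

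We bound $D(I)$ by an argument in the spirit of the Caro–Wei inequality [10]. If $x\in I$, then $D(I)\ge\mathbb P[x\in I']$. Thus $\mathbb E[\mathbf 1\{x\in I\}/D(I)]\le1$ for every $x$. Integrating against any probability measure $\mathcal N$ gives $\mathbb E[\mathcal N(I)/D(I)]\le1$. Two applications of Jensen's inequality yield
$$\mathbb E\ln\bar h_{t+1}(Z)\ge\mathbb E\ln D(I)\ge\mathbb E\ln\mathcal N(I).$$

Take $\mathcal N$ centered normal with variance $v=\mathbb EX^2+\mathbb ER^2/3$. Jensen's inequality on $I$ gives
$$\mathcal N(I)\ge\frac{2R}{\sqrt{2\pi v}}\exp\Big(-\frac{X^2+R^2/3}{2v}\Big).$$
The arithmetic–geometric mean inequality gives $\mathbb E\ln(2R)\ge\ln K+\mathbb E\ln\bar h_t(Z)$. Therefore
$$\mathbb E\ln\bar h_{t+1}(Z)\ge\mathbb E\ln\bar h_t(Z)+\ln\frac K{\sqrt{2\pi ev}}.$$
By (6),
$$v\le m\operatorname{Var}h_t(Z)+\frac{K^2\mu_t^2}{12}\le\frac12+\frac4{27}.$$
Hence $2\pi ev<12<K^2$, as required. ∎

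## VI. The Proof of Lemma 5

Here $\varepsilon=0$ and $N=K-1$ is even. Asymptotic notation in this section refers to $N\to\infty$. The positive constants $c,C$ are absolute unless a dependence is indicated.

For $t\ge1$ and $z\ge0$, put
$$a_t(z)=h_t(z)/\sup h_t,\qquad A_t=a_t(|Z|),\qquad Y_t=1-A_t.$$
Let $p_t$ be the density of $A_t$, and let $\hat p_t(\xi)=\mathbb E\cos(\xi A_t)$. Let $\Sigma_t$ be a sum of $N$ independent copies of $A_t$ with independent fair signs. Its density is
$$f_t(x)=\frac1{2\pi}\int\hat p_t(\xi)^N\cos(\xi x)\,d\xi.\tag{7}$$
Recursion (4) becomes
$$a_{t+1}=W_t\circ a_t,\qquad W_t(x)=\frac{\mathbb P[|\Sigma_t|<x]}{\mathbb P[|\Sigma_t|<1]},\qquad p_{t+1}(W_t(x))=\frac{p_t(x)}{W_t'(x)}.\tag{8}$$

We show that $A_t$ is driven to $1$. At first $\Sigma_t$ is nearly Gaussian (Part A). Later it begins to concentrate near the even integers, which pushes $A_t$ further toward $1$ (Parts B–D). Finally a contraction takes over (Part E). We drop the index $t$ when it is fixed.

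### A. The Gaussian Stage

Define
$$\tau_t=\frac1{a_t'(0)},\qquad V_t=N\,\mathbb EA_t^2,\qquad D_t(z)=\frac{z^3a_t'(z)}{\tau_t^2a_t(z)^3}.$$
Since $a_t(\infty)=1$,
$$a_t(z)^{-2}=1+2\tau_t^2\int_z^\infty D_t(y)y^{-3}\,dy.\tag{9}$$
By (5), $a_1$ is concave, $\tau_1\asymp\sqrt N$, and $V_1\ge1/2$. Also $e^{-z^2/N}\le D_1(z)\le C$, and $D_1=1+O(1/N)$ on $(0,1]$.

Let $t_1$ be the first time with $\tau_t<N^{-0.9}$. We prove by induction that, for an absolute constant $\Lambda$ and all $t\le t_1$,
$$a_t\text{ is concave},\qquad a_t\ge a_1,\qquad|\ln(D_t/D_1)|\le\Lambda.\tag{10}$$

Assume (10) up to a time $t<t_1$. Concavity gives $a(z)\le(1+z)a(1)$, so
$$\mathbb EA^2\asymp a(1)^2,\qquad\mathbb EA^4\le C(\mathbb EA^2)^2.\tag{11}$$
Concavity, (9), and the definition of $D_t$ give
$$\frac{c_\Lambda z}{z+\tau}\le a(z)\le\min\Big(1,\frac z\tau\Big),\qquad\frac{c_\Lambda\tau^2e^{-z^2/N}}{(z+\tau)^3}\le a'(z)\le\frac1\tau.\tag{12}$$

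We need two bounds on $\hat p$.

- Consider $z\le\min(1,\tau)$. By (11) and (12), $A/\sqrt{\mathbb EA^2}$ has density at least $c_\Lambda N^{-0.9}$ on an interval of length $c_\Lambda$. So for each $\xi_0>0$, we have $|\hat p(\xi)|\le1-c_{\Lambda,\xi_0}N^{-0.9}$ whenever $|\xi|\sqrt{\mathbb EA^2}\ge\xi_0$.
- The function $p(a(z))=2\phi(z)/a'(z)$ is a product of a decreasing and an increasing function. Integration by parts and (12) bound its supremum and its total variation by $N^C$. So $|\hat p(\xi)|\le N^C/|\xi|$.

For $|\xi|\sqrt{\mathbb EA^2}\le\xi_0$, with $\xi_0$ small and absolute, use Taylor's formula and (11). Together these estimates give
$$\int(1+\xi^4)\big|\hat p(\xi/\sqrt V)^N-e^{-\xi^2/2}\big|\,d\xi=o(1),$$
uniformly in $t$. Thus the even density of $\Sigma/\sqrt V$ and its first four derivatives converge uniformly to those of $\phi$.

Recall that $V\ge1/2$. For $N$ large in terms of $\Lambda$, and with *absolute* constants, we obtain on $[0,1]$
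$$W''(x)\le-\frac{cx}V,\qquad c\le\frac{W'(x)}{W'(0)}=1-\alpha x^2+O\Big(\frac{x^4}{V^2}\Big),\tag{13}$$
where $\alpha=O(1/V)$ does not depend on $x$. So $W$ is concave, and
$$W(x)\ge x+cx(1-x^2)/V,\qquad1+c/V\le W'(0)\le C.$$
This preserves the first two parts of (10).

Since $\tau_{t+1}=\tau_t/W'(0)$ and $V\le N$, this stage lasts at most $CN\ln N$ rounds. By (11), $V_{t+1}\ge V_t+c$ as long as $V_t\le cN$. As $V_t$ is nondecreasing, $V_t\ge c\min(t,N)$. Hence $\sum_tV_t^{-2}\le C$ over the stage.

With $x=a_t(z)$, the quadratic terms from (13) cancel in
$$\ln\frac{D_{t+1}(z)}{D_t(z)}=\ln\frac{x^3W'(x)W'(0)^2}{W(x)^3}=O\Big(\frac{x^4}{V_t^2}\Big).\tag{14}$$
Summing closes the induction with an absolute $\Lambda$.

For $z\le1$, the right side of (14) is $O(N^{-2})$ by (11). So $D_{t_1}=1+O(\ln N/N)$ on $(0,1]$. Set
$$y_0=N^{-2/3}.$$
At time $t_1$ we have $\tau\asymp N^{-0.9}$. By (9), $a(z)\le1-y_0$ forces $z=O(\tau/\sqrt{y_0})=O(N^{-1/2})$. For such $z$, (9) gives $a(z)^{-2}-1=(\tau/z)^2(1+O(\ln N/N))$. Substituting in $p(a(z))=2\phi(z)/a'(z)$ gives
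$$p_{t_1}(x)=2\phi(0)\,\tau\,(1-x^2)^{-3/2}\big(1+O(\ln N/N)\big),\qquad0\le x\le1-y_0.\tag{15}$$
Also $\sup p_{t_1}\le N^2$ by (12).

### B. A Fourier Expansion

Put
$$\kappa(x)=\cos(\pi x/2),\qquad J=\lfloor N^{0.01}\rfloor,\qquad\ell=Np(0),\qquad\nu(y)=Np(1-y),$$
$$r(\xi)=N\,\mathbb E(1-\cos\xi Y),\qquad\rho_j=e^{-r(\pi j)}.$$
Call $p$ *$\Lambda$-regular* if $\Lambda^{-1}\le\ell\le N^{0.1}$, $\sup p\le N^\Lambda$, and
$$\Lambda^{-1}\ell\kappa^{-6/5}\le Np\le\Lambda\ell\kappa^{-2}\quad\text{on }[0,1-y_0].$$

**Lemma 8.** *If $p$ is $\Lambda$-regular, then $\rho_j\le\exp(-c_\Lambda\ell j^{1/5})$ for $1\le j\le J$. For $N$ large in terms of $\Lambda$, the function*
$$F(x)=1+\frac{1-3x^2}{6N}+2\sum_{j=1}^J\rho_j\cos\pi jx$$
*satisfies $|W'-F|\le N^{-1/10}\big(N^{-1}+\sum_{j=1}^J\rho_j\big)$ on $[0,1]$.*

*Proof.* Constants here may depend on $\Lambda$. On $[y_0,1]$ we have $c\ell y^{-6/5}\le\nu(y)\le C\ell y^{-2}$. Integration over $[1/(2j),1/j]$ gives the bound on $\rho_j$. The upper bound on $\nu$ gives $\mathbb EY\le2y_0$ and $\mathbb EY^2=O(N^{-0.9})$.

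We split the integral (7). For $|\xi|\ge\pi J$, integration over $y\in[2/J,4/J]$ gives
$$N(1-|\hat p(\xi)|)\ge\tfrac N2\,\mathbb E\sin^2(\xi A)\ge cJ^{1/5}.$$
Since $\int\hat p^2\le CN^\Lambda$ by Plancherel's identity, this range contributes less than any power of $1/N$.

Next let $\xi=\pi j+s$, with $|j|\le J$ and $|s|\le\pi/2$. Then
$$(-1)^j\hat p(\xi)=(1-r(\xi)/N)\cos s+\sin s\;\mathbb E\sin\xi Y.$$
Here $\mathbb E\sin\xi Y=O(Jy_0)$, $r(\xi)=O(N^{0.12})$, and $r'(\xi)=O(N^{0.11})$. For $|s|>N^{-0.49}$, this gives $|\hat p(\xi)|\le1-s^2/4$, so that range is also negligible. For $|s|\le N^{-0.49}$, since $N$ is even, it gives
$$\hat p(\xi)^N=\rho_{|j|}e^{-Ns^2/2}\big(1+O(N^{-0.14})\big).$$

Let $I_0$ be the integral of $\hat p^N$ over the window with $j=0$. Expanding $\cos(sx)$, that window contributes $I_0(1-x^2/(2N)+O(N^{-1.14}))$ to $2\pi f(x)$. Each other window contributes $I_0\rho_{|j|}(\cos\pi jx+O(N^{-0.14}))$. Sum these contributions and use $W'=f/\int_0^1f$. ∎

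### C. The Stage in Which $\ell$ Is Large

Call a positive function $q$ on $[0,1-y_0]$ *$\delta$-increasing* if $q(x')\ge e^{-\delta}q(x)$ whenever $x\le x'$. Call it *$\delta$-decreasing* if $1/q$ is $\delta$-increasing. We maintain two properties:

- **(I)** $p\kappa^{6/5}$ is $\delta$-increasing, and $p\kappa^2$ is $\delta$-decreasing.
- **(II)** $p$ is $\delta'$-increasing.

Write $u=x^2$ and $c_k=(2k-1)^2$. We use the identities
$$\kappa(x)=\prod_{k\ge1}\Big(1-\frac u{c_k}\Big),\qquad\sum_{k\ge1}\frac1{c_k}=\frac{\pi^2}8,\qquad\sum_{k\ge2}\frac1{c_k-1}=\frac14.\tag{16}$$
The logarithmic derivative in $u$ of $(1-u)^{-3/2}\kappa^\gamma$ is
$$\frac{3/2-\gamma}{1-u}-\gamma\sum_{k\ge2}\frac1{c_k-u}.$$
It is nonnegative for $\gamma=6/5$ and negative for $\gamma=2$. By (15), both (I) and (II) hold at time $t_1$ with $\delta,\delta'=o(1)$. At that time $\ell\asymp N^{0.1}$ and $\ell\le N^{0.1}$.

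**The first harmonic dominates.** We claim that there is an absolute $\delta_0>0$ such that (I) with $\delta\le\delta_0$, together with $1\le\ell\le N^{0.1}$, implies
$$\rho_1\le e^{-c\ell},\qquad\rho_j\le\rho_1e^{-c\ell j^{1/5}}\quad(2\le j\le J).\tag{17}$$
The first bound follows as in Lemma 8.

For the second, write $S(y)=\sin(\pi y/2)$. Define $q(y)=\sup_{y'\ge y}\nu(y')S(y')^{6/5}$ on $[y_0,1]$, and $q(y)=q(y_0)$ below $y_0$. Then $q$ is nonincreasing and $q\ge\ell$. On $[y_0,1]$ we have $\nu\le qS^{-6/5}\le e^\delta\nu$. Put
$$r_j^*=\int_0^1(1-\cos\pi jy)\,qS^{-6/5}\,dy.$$
For $j\le J$, values $y<y_0$ contribute $o(1)$ to both $r_j^*$ and $r(\pi j)$. Hence
$$r(\pi j)\ge e^{-\delta}r_j^*-o(1),\qquad r(\pi)\le r_1^*+o(1),\qquad r_1^*\le C\ell.\tag{18}$$

Let $\omega=(j+\frac12)\pi$. For an integrable, nonnegative, nonincreasing $g$, integration by parts gives
$$\int_0^1g(y)\sin\omega y\,dy\ge\frac1\omega\int_0^1(1-\cos\omega y)\,(-dg)\ge0.$$
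Apply this to $(q-\ell)S^{-1/5}$. Then apply it to $S^{-1/5}$, keeping only $y\in[1/(2\omega),1/\omega]$ on the right. We get
$$r_{j+1}^*-r_j^*=2\int_0^1qS^{-1/5}\sin\omega y\,dy\ge c\ell j^{-4/5}.$$
Thus $r_j^*-r_1^*\ge c\ell j^{1/5}$ for $j\ge2$. With (18) and $\delta_0$ small, this proves (17).

**One round.** Let $L$ be a large absolute constant, chosen below. Suppose that $\ell\ge L$, that (I) holds with $\delta\le\delta_0$, and that $p$ is $\Lambda$-regular for an absolute $\Lambda$. Put
$$\theta=\frac1N+\rho_1,\qquad\epsilon=e^{-c\ell}+N^{-1/10},\qquad G(x)=\frac{x(1-x^2)}{6N}+\frac{2\rho_1}\pi\sin\pi x.$$
Lemma 8 and (17) give $W'=1+G'+O(\theta\epsilon)$. Both $W(x)-x$ and $G(x)$ vanish at $0$ and $1$, so
$$W(x)=x+G(x)+O\big(\theta\epsilon\,x(1-x)\big).$$
For large $L$ and $N$, it follows that $W(x)\ge x$ and
$$\ln(\ell_t/\ell_{t+1})=\ln W'(0)\asymp\theta.\tag{19}$$
In particular, the preimage of $[0,1-y_0]$ under $W$ lies in $[0,1-y_0]$.

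For $\gamma\in\{6/5,2\}$, use (8), Taylor's formula for $\ln\kappa$, and $\theta=O(\epsilon)$ to get
$$\ln(p_{t+1}\kappa^\gamma)(W(x))=\ln(p_t\kappa^\gamma)(x)-\Gamma_\gamma(x)+O(\theta\epsilon),$$
where $\Gamma_\gamma=G'+\frac{\gamma\pi}2\tan(\frac{\pi x}2)\,G$. By (16),
$$\Gamma_\gamma=2\rho_1\Big[1-(2-\gamma)\sin^2\frac{\pi x}2\Big]+\frac1{6N}\Big[1-3u+2\gamma\sum_{k\ge1}\frac{u(1-u)}{c_k-u}\Big].$$
The second bracket is concave in $u$. Its derivative is $-3+\gamma\pi^2/4$ at $u=0$ and $-3+3\gamma/2$ at $u=1$. Hence $\Gamma_{6/5}$ is nonincreasing and $\Gamma_2$ is nondecreasing. So (I) persists, with $\delta$ increased by $O(\theta\epsilon)$.

By (17), $\sum_{j=2}^Jj^2\rho_j\le\rho_1$. Since $|\sin\pi jx|\le j\sin\pi x$, the function $F$ of Lemma 8 is nonincreasing. So (II) persists, with $\delta'$ increased by $O(\theta N^{-1/10})$. Finally, $\sup p$ grows by a factor of at most $e^{C\theta}$.

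**Summing the errors.** Let $t_2$ be the first time after $t_1$ with $\ell<L$. By (19), up to that time,
$$\sum_t\theta_t\le C\ln N,\qquad\sum_t\theta_te^{-c\ell_t}\le C\sum_t(\ell_t-\ell_{t+1})e^{-c\ell_t}\le Ce^{-cL/2}.$$
Choose $L$ so that the total increase of $\delta$ is at most $\delta_0/2+o(1)$. Then (I) and regularity hold throughout, by induction, and $t_2$ is finite because $\theta\ge1/N$.

At time $t_2$, the density is $C$-regular and $o(1)$-increasing, and $L/2\le\ell<L$.

### D. The Stage in Which $\ell$ Is Bounded

Suppose $p$ is $\Lambda$-regular and $o(1)$-increasing, with $\ell\le\Lambda$. We show that these properties persist for one round, with a new constant $\Lambda$. We also show that $E_t:=N\,\mathbb EY_t^2$ decreases.

Define $\tilde\nu(y)=\sup_{y'\ge y}\nu(y')$ on $[y_0,1]$, and $\tilde\nu(y)=\tilde\nu(y_0)(y_0/y)^{6/5}$ below $y_0$. This function is nonincreasing and at least $c_\Lambda y^{-6/5}$. It equals $(1+o(1))\nu$ on $[y_0,1]$. Put
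$$\tilde\rho_j=\exp\Big(-\int_0^1(1-\cos\pi jy)\tilde\nu(y)\,dy\Big),\qquad\tilde F(x)=1+2\sum_{j\ge1}\tilde\rho_j\cos\pi jx.$$
For fixed $j$ we have $\tilde\rho_j-\rho_j=o(1)$. Also $\tilde\rho_j\le\exp(-c_\Lambda j^{1/5})$ for all $j$. Lemma 8 therefore gives $W'=\tilde F+o(1)$ uniformly.

The function $\tilde F$ is the density, relative to the uniform law on $\mathbb R/2\mathbb Z$, of the infinitely divisible law with jump intensity $\frac12\tilde\nu(|y|)\,dy$. Consider the mixtures of uniform laws on arcs centered at $0$, allowing the trivial arc. This class is closed under mixtures and weak limits. It is also closed under convolution, because the overlap of two arcs is a nonincreasing function of the distance between their centers.

Approximating by compound Poisson laws with intensities $\frac12\min(\tilde\nu,k)$ shows that our law lies in this class. So $\tilde F$ is nonincreasing on $[0,1]$. Moreover $\tilde F\ge c_\Lambda$, since the intensity has a uniform component of rate at least $c_\Lambda$.

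The function $g(x)=\int_0^x\tilde F-x$ is concave and vanishes at $0$ and $1$. We have
$$\tilde\rho_1=\pi\int_0^1g(x)\sin\pi x\,dx\le2\max g.$$
Thus $g(x)\ge\frac12\tilde\rho_1\min(x,1-x)$. Since $\rho_1\ge c_\Lambda$ and $W(x)-x-g(x)=o(\min(x,1-x))$, we get
$$W(x)\ge x+\tfrac13\rho_1x(1-x).\tag{20}$$
Also $c_\Lambda\le W'\le C_\Lambda$, and $1/W'$ is $o(1)$-increasing. By (8), the assumed properties persist.

Because $p$ is $o(1)$-increasing, comparison with $Y\in[1/4,1/2]$ gives, with absolute constants,
$$\sup_{x\le1/2}Np(x)\le CE_t,\qquad N\,\mathbb E[Y^2;\,Y\le1/2]\ge cE_t.\tag{21}$$
Now (20), (21) and $\rho_1\ge e^{-5E_t}$ yield
$$E_{t+1}\le(1-ce^{-5E_t})E_t.$$
Since $E_{t_2}\le CL$, an absolute number of rounds makes $E_t$ smaller than any prescribed absolute constant. Over that many rounds, the dependence on $\Lambda$ affects only how large $N$ must be.

### E. The Final Contraction

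Say that a nonnegative variable $A$ with a continuous law has property $\mathcal H(\eta)$ if
$$A\le\tfrac32,\qquad K\,\mathbb E(1-A)^2\le\eta,\qquad K\,\mathbb P[A<x]\le\eta x\quad(0<x\le\tfrac12).$$
Fix a small absolute $\eta_0$. By Part D and (21), for large $N$ some $A_t$ has $\mathcal H(\eta_0)$.

Let $A^{(i)}$ be independent copies of $A$, let $\chi_i$ be independent fair signs, and put
$$\psi(x)=\mathbb P\Big[\Big|\sum_{i\le N}\chi_iA^{(i)}\Big|<x\Big],\qquad A'=\psi(A)/b_K.$$
We claim that for $\eta\le\eta_0$, if $A$ has $\mathcal H(\eta)$, then $A'$ has $\mathcal H(\eta/2)$. If $A$ is a constant multiple of $|h_t(Z)|$, then $A'=|h_{t+1}(Z)|/b_K$. Iterating the claim therefore proves Lemma 5.

Write $Y_i=1-A^{(i)}$, so that $|\mathbb EY_i|\le\sqrt\eta$. Given $N$ or $K$ signs with sum $j$, the sum $\sum\chi_iA^{(i)}$ has mean $j(1-\mathbb EY_1)$ and variance at most $\eta$.

**The upper bound.** Each sum of $N$ signs has probability at most $b_K$. Chebyshev's inequality gives $\psi(3/2)\le b_K(1+C\eta)$. Hence $A'\le3/2$.

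**Small values.** Let $\varrho=2\sqrt\eta$. The term $j=0$ gives $\psi(\varrho)\ge3b_K/4$.

We next use a pigeonhole bound of the kind in Alon and Yuster [11]. Since $N$ is even, the signed sum is distributed as a difference of two independent copies of one variable. Let $q_i$ be the masses that this variable gives to consecutive intervals of length $x\le\varrho$. Then
$$\psi(\varrho)\le(2\lceil\varrho/x\rceil+1)\sum_iq_i^2\le5(\varrho/x)\psi(x).$$
So $A'<x\le1/2$ forces $A<14\sqrt\eta\,x$. Hence $K\,\mathbb P[A'<x]\le14\eta^{3/2}x$.

**The second moment.** Put $\Delta=\psi-b_K$. With all sums over $i\le K$, conditioning on $(\chi_i,A^{(i)})$ gives
$$K\,\mathbb E\Delta(A)^2=\mathbb E\Big[\Big(\operatorname{sgn}\sum\chi_iA^{(i)}-\operatorname{sgn}\sum\chi_i\Big)\sum\chi_i\Delta(A^{(i)})\Big].$$
Let $\pi_j$ be the probability that the two signs differ, given $\sum\chi_i=j$. Under this conditioning, the last sum has second moment at most $(K+j^2)\mathbb E\Delta(A)^2$. Also $\mathbb P[\sum\chi_i=j]\sqrt{K+j^2}\le C$ and $b_K\ge c/\sqrt K$. The Cauchy–Schwarz inequality gives
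$$K\,\mathbb E(1-A')^2\le C\Big(\sum_{j\text{ odd}}\sqrt{\pi_j}\Big)^2.\tag{22}$$

The two signs can differ only if $|\sum\chi_iY_i|\ge|j|$. We use Bennett's inequality [12] in the following form. If $X$ is a sum of independent centered variables bounded in absolute value by $R$, with total variance at most $\eta$, then
$$\mathbb P[|X|\ge x]\le2\big(e\eta/(Rx)\big)^{x/R}.$$

For $|j|\ge3$, take $R=1.05$ and $x=0.95|j|$. This gives $\pi_j\le2\eta^{0.9|j|}$.

For $|j|=1$, there are two cases.

- If all $A^{(i)}\ge1/3$, replace $Y_i$ by $Y_i\mathbf 1\{Y_i\le2/3\}$ and take $R=0.7$, $x=0.95$. This case contributes at most $C\eta^{4/3}$.
- If some $A^{(i)}<1/3$, then $X_i=\sum_{k\ne i}\chi_kY_k$ must satisfy $|X_i|\ge A^{(i)}$. Given the signs, $X_i$ is independent of $A^{(i)}$ and $\mathbb EX_i^2\le5\eta$. By $\mathcal H(\eta)$, the union over $i$ contributes at most $\sqrt5\,\eta^{3/2}$.

The right side of (22) is thus at most $C\eta^{4/3}\le\eta/2$. This proves the claim and Lemma 5. ∎

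## VII. Establishing the Remaining Lemmas of Section III

### A. The Proof of Lemma 1

The matrix Bernstein inequality [13] concerns independent centered symmetric $P\times P$ matrices $X_v$ with $\|X_v\|\le R$ and $\|\sum\mathbb EX_v^2\|\le\varsigma$. It states that
$$\mathbb P\Big[\Big\|\sum X_v\Big\|\ge x\Big]\le2P\exp\Big(-\frac{x^2}{2\varsigma+2Rx/3}\Big).$$
Apply it to the centered summands of $M=\sum_v\mathbf 1_{S_v}\mathbf 1_{S_v}^{\mathsf T}$, with $R=K$ and $\varsigma=K^2\lambda$. As $\lambda=\omega(\ln P)$, whp $\|M-\mathbb EM\|=o(\lambda)$. The matrix $\mathbb EM$ has diagonal entries $\lambda$ and other entries $(K-1)\lambda/(P-1)$. This gives (a).

In (b), the expected fraction is $\prod_i(|U_i|/P)+O(1/P)$. Use Hoeffding's inequality with deviation $\sqrt{KP/n}=o(1)$, and a union bound over the $2^{KP}$ choices of sets.

The holder counts in (c) are entries of $M$. Each row sum of $\mathcal E$ is at most $K+\binom K2\max_{w\ne w'}M_{ww'}=o(\lambda)$. This also gives the degrees in (d).

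Finally, let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Then $BB^{\mathsf T}=B\Pi B^{\mathsf T}+d\mathbf 1\mathbf 1^{\mathsf T}/n$, and $\|B\Pi B^{\mathsf T}\|=\|\Pi M\Pi\|\le(1+o(1))\lambda$. Since $\|\mathcal E\|=o(\lambda)$, (d) follows. ∎

### B. The Proof of Lemma 2

Monotonicity of (4), together with the reflection $Z_i\mapsto-Z_i$, preserves $h_t(z)+h_t(-z)\ge0$. It also preserves oddness when $\varepsilon=0$.

We show inductively that $h_t$ is continuous, and is either identically $1$ or nonconstant and strictly increasing wherever it is below its supremum. This holds for $t=0,1$ by (4) and (5), and the case $h_t\equiv1$ persists.

Otherwise, for $t\ge1$, the law of $h_t(Z)$ has an interval $[a,a']$ as its support, with $a+a'\ge0$ and $a'>0$. Its only possible atom is $a'$. The sum $\Sigma$ of $K-1$ copies has support $(K-1)[a,a']$, and its only possible atom is $(K-1)a'$.

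Every value $x=h_t(z)$ exceeds $a$, so $x+(K-1)a'>0$. On these values, the function $x\mapsto\mathbb E\operatorname{sgn}(x+\Sigma)$ is therefore continuous and greater than $-1$. It is strictly increasing wherever it is less than $1$. This completes the induction, and it also excludes an atom at zero for the sum of $K$ copies.

For $\varepsilon=0$, oddness gives strict increase everywhere. Continuity at $\varepsilon=0$ then follows by induction and dominated convergence. ∎

### C. The Proof of Lemma 3

Condition on a graph satisfying Lemma 1. By Lemma 1(c) and the central limit theorem, the $z_w$ are asymptotically standard normal and pairwise asymptotically independent, uniformly over objects. Chebyshev's inequality gives convergence of their empirical law. By Lemma 1(b), the empirical law of $(z_{w_1(v)},\dots,z_{w_K(v)})$ then tends to that of $(Z_1,\dots,Z_K)$.

We prove inductively that, at all but $o(n)$ nodes, the normalized sum of the neighbors' opinions at time $t$ equals $\sum_{w\in S_v}h_t(z_w)+o(1)$. The normalization is by $\sqrt\lambda$ for $t=0$ and by $\lambda$ afterwards.

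For $t=0$, the error before normalization is $(\mathcal E\sigma_0)(v)$. It has mean $o(\sqrt\lambda)$ and variance $o(\lambda)$, so the assertion holds.

Assume it at time $t$, and put $g(x_1,\dots,x_K)=\operatorname{sgn}\sum_ih_t(x_i)$. By Lemma 2, $\sigma_{t+1}(v)=g(z_{w_1(v)},\dots,z_{w_K(v)})$ at all but $o(n)$ nodes. For any set $U$ of objects,
$$\frac1P\sum_{w\in U}H_{t+1}(w)=\frac1{Kn}\sum_{i=1}^K\sum_v\mathbf 1\{w_i(v)\in U\}\,\sigma_{t+1}(v).$$

The function $g$ is bounded and almost everywhere continuous. So it lies between two step functions on a finite grid whose Gaussian expectations are arbitrarily close. Apply Lemma 1(b) to the cells of this grid, intersected with $U$ in coordinate $i$. It shows that the right side equals $P^{-1}\sum_{w\in U}h_{t+1}(z_w)+o(1)$, uniformly in $U$.

Taking $U=\{w:H_{t+1}(w)>h_{t+1}(z_w)\}$ and its complement gives the stated convergence at time $t+1$. Any $o(P)$ objects have $o(n)$ holders, so (3) completes the induction. ∎

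### D. The Proof of Lemma 6

Constants here may depend on $K$ and $b$. Call $w$ *bad at time $t$* if $|H_t(w)-bs_w|>b/(2K)$. Since $|\sum_{w\in S_v}s_w|\ge1$, (3) shows that a node holding no such object has $\sigma_{t+1}(v)=\sigma^*(v)$.

Only $O(\zeta P)$ objects are bad at time $T$. Thus $\sigma_{T+1}$ and $\sigma^*$ differ at $O(\zeta n)$ nodes. So the field $H^*$ of $\sigma^*$ satisfies $\|H^*-bs\|_1=O(\zeta)$. Let $Q_0$ consist of the objects that are bad at time $T$ or have $|H^*(w)-bs_w|>b/(4K)$. Then $|Q_0|=O(\zeta P)$.

Put $\xi=b/(8K)$. Starting from $Q=Q_0$, add one at a time any object $w\notin Q$ with $\sum_{w'\in Q}M_{ww'}>\xi\lambda$. If $|Q|$ reached $2|Q_0|>0$, Lemma 1(a) would give
$$\xi\lambda|Q|\le\sum_{\substack{w,w'\in Q\\ w\ne w'}}M_{ww'}\le\Big(\frac{(K-1)|Q|}P+o(1)\Big)\lambda|Q|.$$
This is false for small $\zeta$. So the process stops with $|Q|=O(\zeta P)$.

Suppose all objects bad at time $t$ lie in $Q$. Then $\sigma_{t+1}=\sigma^*$ at every node holding no object of $Q$. Each $w\notin Q$ has at most $\xi\lambda$ holders that hold an object of $Q$. Hence
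$$|H_{t+1}(w)-H^*(w)|\le2\xi=b/(4K),$$
and $w$ is not bad at time $t+1$.

By induction, only the $O(\zeta n)$ holders of objects in $Q$ can differ from $\sigma^*$ after time $T$. Choose $\zeta$ so that there are at most $\eta n$ of them. ∎

### E. The Proof of Lemma 7

This is the expander argument of [8], [9]. Let $U$ and $U'$ be the sets of nodes with opinion $-1$ before and after the round. Put $\mathcal R=\mathcal A-d\mathbf 1\mathbf 1^{\mathsf T}/n$. Each $v\in U'$ has at least half its neighbors in $U$, so $(\mathcal R\mathbf 1_U)(v)\ge(0.49-o(1))d$. Lemma 1(d) gives
$$|U'|\le\frac{1+o(1)}{(0.49K)^2}\,|U|\le\frac{|U|}2.\qquad∎$$

## VIII. Conclusion and Future Work

For fixed $K$ under (1), robustness of order $d_n$ does not determine whether majority dynamics reaches consensus on a random intersection graph. Every positive bias of order $d_n^{-1/2}$ wins when $K$ is even, with near-unanimity for $K=2$. For all large odd $K$, a small enough bias of the same order leaves a permanent split.

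Two questions remain. The first is whether Theorem 2 holds with $K_0=3$. The function $b_K\operatorname{sgn}$ is a fixed point of (4) for every odd $K$, and Lemma 6 needs no lower bound on $K$, so only the convergence in Lemma 5 is missing. The second is whether even $K$ gives consensus from exactly fair opinions.
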